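# THE RESHUFFLING FLOOR WITHOUT A KINK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At a constant step, the average of all inner iterates of random reshuffling has a worst-case error floor. Existing lower bounds produce it with a jump in the Hessian. We ask whether the floor survives when the Hessian is continuous, and how long it then takes to appear. We determine the minimax error, up to universal constants, for every concave modulus of continuity $\omega$ of the average Hessian, every horizon $K$, and every step $\eta\le 1/(6L)$. The components need only be convex and $L$-smooth. The modulus enters through one length, defined by a scalar fixed-point equation. A Hölder or Lipschitz Hessian postpones the floor but does not lower it. For exponent $\nu$, the nonlinear error grows like $K$, then like $K^{\nu/(2-\nu)}$, and then reaches the full floor. The upper bound assigns independent clocks to the components and writes reshuffling as an approximate gradient flow, a bridge, and a small remainder. The lower bound is an infinitely differentiable funnel in the plane. For a $\rho$-Lipschitz Hessian and initial distance $D$, the cube-root term of the optimal tuned rate has $L/n+\min\{L,\rho D\}$ in place of $L$.

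## 1 INTRODUCTION

The worst case of constant-step random reshuffling on smooth convex sums was recently settled. Liu (2026a) bounded the error of the all-inner average by

$$\frac{D^2}{\eta nK}+\min\{\eta,\eta^2nL\}\sigma^2. \tag{1}$$

Dewasurendra (2026) found the minimax law at every horizon. After a nonmonotone transient, it reaches the second term of (1), which we call the floor. Liu (2026b) also proves a matching lower bound beyond the transient.

These lower bounds use a piecewise quadratic whose gradient has a kink at the minimizer. In contrast, Dewasurendra shows by an exact cancellation that quadratics with a common Hessian have no floor. Many losses lie between these examples, with a Hessian that varies continuously. Does the floor need the kink?

Results under strong convexity suggest that it does, since a sufficiently regular Hessian restores the quadratic rate there (Li, 2026). For convex objectives the answer is no. Put

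$$T=\eta nK,\qquad B=\eta\sigma\sqrt n,\qquad \ell=\min\{L,1/(\eta n)\}.$$

Here $B$ is the width of the within-epoch fluctuation, and the floor equals $\ell B^2$. Suppose the Hessian of the average objective has modulus $\omega$. The worst-case displacement caused by its variation is, up to constants, the solution $R$ of

$$R=TB^2\,\frac{\min\{\omega(M),\ell\}}{M},\qquad M=\max\{R,B\}. \tag{2}$$

For $T\ge1/L$, we prove that the minimax error has order

$$\frac{D^2}{T}+\frac{\eta\sigma^2}{K^2}+\eta^2L\sigma^2+\frac{R^2}{T}.$$

Take $\omega(t)=\rho t^\nu$ with $0<\nu\le1$, and assume $0<a_0=\rho B^\nu\le\ell$. With $T_*=\ell^{-1}(\ell/a_0)^{2/\nu}$, the last term behaves as follows.

| horizon | mechanism | $R^2/T$ |
|---|---|---|
| $1/L\le T\le1/a_0$ | drift within the fluctuation width | $a_0^2B^2T$ |
| $1/a_0\le T\le T_*$ | drift along a widening valley | $a_0B^2(a_0T)^{\nu/(2-\nu)}$ |
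| $T\ge T_*$ | full floor | $\ell B^2$ |

Every $\rho>0$ eventually gives the same floor as a kink. The value of $\rho$ determines the waiting time.

The main difficulty in the upper bound is that $\eta nL$ may be large, so an epoch cannot be expanded in the step size. The components may also lack Hessians. We generate each permutation by independent arrival times and compare paths with one or two updates deleted. This uses only co-coercivity of the components. All second-order analysis is then performed on the average objective.

In the lower bound, the path fluctuates across a valley that slowly widens. The walls push it along the nearly flat direction. The total change of curvature is the same as in a kink, but it is spread over a long distance.

**Contributions.** We prove matching bounds for every Hessian modulus, with constants that do not depend on the modulus. The law of Dewasurendra (2026) is the case $\omega\equiv L$. We give a single smooth planar instance that keeps the floor at all later horizons. We also determine the optimal tuned rate under a Lipschitz Hessian.

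## 2 Setup

Consider $f=n^{-1}\sum_{i=1}^nf_i$ on $\mathbb R^d$, with convex $L$-smooth components and a minimizer $x^\star$. Write $\sigma_\star^2=n^{-1}\sum_i\|\nabla f_i(x^\star)\|^2$. Given independent uniform permutations $\pi_k$, the method and its output are

$$x_{k,j+1}=x_{k,j}-\eta\nabla f_{\pi_k(j+1)}(x_{k,j}),\qquad x_{k+1,0}=x_{k,n},\qquad \bar x_K=\frac1{nK}\sum_{k=0}^{K-1}\sum_{j=0}^{n-1}x_{k,j}.$$

A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$. Constant functions are allowed. The ratio $\omega(t)/t$ is nonincreasing, so

$$\omega(s)\min\{1,t/s\}\le\omega(t)\le\omega(s)(1+t/s)\qquad(s>0,\ t\ge0). \tag{3}$$

We assume that the average $f$ is $C^2$ and satisfies

$$\|\nabla^2f(x)-\nabla^2f(x')\|\le\omega(\|x-x'\|). \tag{4}$$

Let $\mathfrak R^\omega$ be the supremum of $\mathbb E[f(\bar x_K)-f(x^\star)]$ over all such problems, in all dimensions, with $\|x_{0,0}-x^\star\|\le D$ and $\sigma_\star\le\sigma$.

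Besides $T$, $B$, and $\ell$, we use

$$\lambda=\eta n,\qquad\gamma=\eta L,\qquad\theta=LT,\qquad\mu=\min\{L,1/T\}.$$

For $\sigma>0$, the right side of (2) is continuous and nonincreasing in $R$. Hence (2) has a unique solution $R\ge0$, which we call the *drift radius*. Set $R=0$ if $\sigma=0$. The letters $c,C$ denote positive universal constants.

## 3 The minimax law for a Hessian modulus

**Theorem 1 (Minimax law).** *For every modulus $\omega$, all $n\ge8$, $K\ge1$, $L>0$, $D,\sigma\ge0$, and every $0<\eta\le1/(6L)$,*

$$\mathfrak R^\omega\asymp\mu\left(D^2+\frac{B^2}{K}+R^2\right)+\min\{\theta,1\}^2\,\eta^2L\sigma^2, \tag{5}$$

*with universal implied constants. The lower bound uses $C^\infty$ components in dimension at most two.*

For $\omega\equiv L$, condition (4) holds for every $C^2$ average, and

$$R=B\min\{T\ell,\sqrt{T\ell}\},\qquad \mu R^2=\min\{\theta,1\}^2\ell B^2. \tag{6}$$

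This recovers the law of Dewasurendra (2026). For $\omega\equiv0$ we have $R=0$, even if the individual components are not quadratic.

Taking the minimum of two right sides in (2) takes the minimum of their solutions. Thus $\omega(t)=\rho t^\nu$ gives

$$R=B\min\left\{T\ell,\ \sqrt{T\ell},\ Ta_0,\ (Ta_0)^{1/(2-\nu)}\right\},\qquad a_0=\rho B^\nu, \tag{7}$$

which yields the table above. For any modulus, as $K\to\infty$, the right side of (5) tends to

$$\eta^2L\sigma^2+B^2\min\{\sup\omega,\ell\}.$$

The limiting error therefore depends on the total permitted oscillation of the Hessian, and not on its local regularity.

**Corollary 2 (Tuned rate).** *If $\omega(t)=\rho t$, then the infimum of $\mathfrak R^\omega$ over $0<\eta\le1/(6L)$ has order $\min\{LD^2,\mathcal E\}$, where*

$$\mathcal E=\frac{LD^2}{nK}+\frac{\sigma D}{\sqrt n\,K^{3/2}}+\left(\frac{L\sigma^2D^4}{n^2K^2}\right)^{1/3}+\min\left\{\frac{\sigma D}{\sqrt{nK}},\left(\frac{\min\{L,\rho D\}\sigma^2D^4}{nK^2}\right)^{1/3}\right\}.$$

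When $\rho D\ge L$, a Lipschitz Hessian gives no improvement over the unrestricted class. When $\rho D\le L/n$, the rate equals that for a quadratic average.

## 4 Upper bound: independent clocks and a filtered bridge

Theorem 1 of Dewasurendra (2026), which uses Liu (2026a) at long horizons, holds without (4). For $n\ge8$ and $\eta\le1/(6L)$, it gives

$$\mathfrak R^\omega\le C\left[\mu(D^2+B^2/K)+\min\{\theta,1\}^2\ell B^2\right]. \tag{8}$$

This suffices if $\sigma=0$. It also suffices if $\omega(M)\ge\ell$, because then (6) holds. Since $\ell B^2\le\eta^2L\sigma^2/\gamma$, it suffices whenever $\gamma$ is bounded below. We may therefore assume

$$\sigma>0,\qquad a:=\omega(M)<\ell,\qquad\gamma\le c_0, \tag{9}$$

where $c_0$ is a small universal constant.

Normalize $x^\star=0$ and $f(0)=0$. Put

$$H=\nabla^2f(0),\qquad\|u\|_H^2=\langle u,Hu\rangle,\qquad g_i=\nabla f_i(0),\qquad h_i=\nabla f_i-g_i.$$

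In epoch $k$, give each component an independent uniform time $t_{k,i}\in(k,k+1)$ and apply its update at that time. The resulting right-continuous path $x(s)$ visits the iterates of random reshuffling. Let $\mathcal F_k$ be generated by the clocks before time $k$.

Consider one epoch, shifted to $[0,1]$, with a fixed starting point. Let $x^i$ be the path with update $i$ deleted. It does not depend on $t_i$, and $x^i(t_i)=x(t_i-)$ almost surely. Define

$$p(s)=\frac1n\sum_i\nabla f_i(x^i(s)),\qquad dG=\eta\sum_ig_i\,\delta_{t_i},\qquad dZ=\eta\sum_ih_i(x^i(s))(\delta_{t_i}-ds).$$

Because $\sum_ig_i=0$, we have the exact equation

$$\boxed{dx=-\lambda p\,ds-dG-dZ.} \tag{10}$$

Set

$$Q(t)=\eta^2\sum_{t_i\le t}\|h_i(x(t_i-))\|^2,\qquad Q=Q(1),\qquad\Gamma^2=\eta^2\sum_i\|\nabla f_i(x(t_i-))\|^2.$$

Then $\Gamma^2\le2B^2+2Q$. Write $V=\mathbb E[Q+\gamma\Gamma^2]$.

**Lemma 3 (Clock decomposition).**

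*(a) Pathwise, $\sum_i\|x(s)-x^i(s)\|^2\le\Gamma^2$. With $\varepsilon=\gamma\Gamma^2/(2\lambda)$, every $x'$ satisfies*

$$f(x')\ge f(x(s))+\langle p(s),x'-x(s)\rangle-\varepsilon. \tag{11}$$

*(b) Let $W(s)$ be deterministic linear maps of norm at most one into a Hilbert space. Then $\int_0^1W\,dZ$ is centered and has second moment at most $V$.*

*(c) We have $V\le C\gamma\left(B^2+\lambda\int_0^1\mathbb Ef(x(s))\,ds\right)$.*

The gain is the factor $\gamma=\eta L$ in (c), which remains small when $\eta nL$ is large. We remove the larger noise $G$ with a filtered bridge:

$$dy=-\lambda Hy\,ds-dG,\qquad z=x-y,\qquad dz=-\lambda(p-Hy)\,ds-dZ. \tag{12}$$

For fixed $x(0)$ and $y(0)$, the chain rule with jumps gives

$$\mathbb E\|z(t)\|^2=\|z(0)\|^2-2\lambda\int_0^t\mathbb E\langle p-Hy,z\rangle\,ds+\mathcal N(t), \tag{13}$$

where $\mathcal N(t)=\mathbb E\big[Q(t)-2\int_0^t\langle z(s-),dZ\rangle\big]$. The process $Z$ is not a martingale within the epoch, so this term needs its own estimate.

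**Lemma 4 (Remainder energy).** *For $0\le t\le1$,*

$$\mathcal N(t)\le CV+C\lambda^2B^2\,\omega(\|x(0)\|+B)^2.$$

To limit the memory of $y$, we divide the run into blocks. Equations (2) and (9) leave two cases.

- If $R\le B$, then $R=TaB$ and $Ta\le1$. Set $J=K$.
- If $R>B$, then $R^2=TaB^2$ and $Ta>1$. Set $J=\lfloor1/(\lambda a)\rfloor$, so $1\le J<K$ and $1/2\le J\lambda a\le1$.

Start with $y(0)=0$, and reset $y$ to zero at each positive multiple of $J$ below $K$. If there are $N_{\rm res}$ resets, both cases give

$$\frac{aB^2}{M}=\frac RT,\qquad J\lambda^2a^2B^2\le\frac{R^2}{K},\qquad N_{\rm res}B^2\le2R^2. \tag{14}$$

**Proposition 5 (Error after removing the bridge).** *Under (9), the process $z=x-y$ satisfies*

$$\sup_{s<K}\mathbb E\|z(s)\|^2+\lambda\int_0^K\mathbb Ef(z(s))\,ds\le C(D^2+R^2+\gamma KB^2).$$

After division by $T$, the last term is $\eta^2L\sigma^2$. Averaging the bridge adds $B^2/(KT)$. Appendix B proves the two lemmas. Appendix C proves the proposition, transfers it to the discrete output, and treats $\theta\le1/2$.

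## 5 Lower bound: unequal curvatures and a funnel

It is enough to obtain each of the four terms of (5) on a separate instance.

The first two come from Dewasurendra (2026, equations (18) and (22), and Appendix C). Identical components $\mu x^2/2$, started at $D$, have error at least $c\mu D^2$. Now let $s_i$ be balanced signs, with one zero if $n$ is odd, and choose $b$ so that $n^{-1}\sum_ib^2s_i^2=\sigma^2$. For $\kappa T\le1/4$, the components $\kappa x^2/2+bs_ix$, started at zero, have error at least $c\kappa B^2/K$. Take $\kappa=\mu/4$. Both instances satisfy (4) for every modulus.

The term without $\mu$ comes from unequal component curvatures.

**Lemma 6 (Quadratic floor).** *Some one-dimensional sum of convex $L$-smooth quadratics with $\sigma_\star=\sigma$, started at its minimizer, has error at least $c\min\{\theta,1\}^2\eta^2L\sigma^2$.*

A curved component damps all earlier displacements but not its own. Appendix D computes the resulting bias exactly.

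For the remaining term, assume $R>0$. Fix a convex $C^\infty$ function $\Xi$ on $\mathbb R^2$ that equals the Euclidean norm outside the disc of radius $1/2$. For a small universal $c_1$, put $\kappa=c_1\min\{\omega(M),\ell\}$ and

$$f(u,v)=\kappa M^2\,\Xi\!\left(\frac uM,1+\frac vM\right)-\kappa M(M+v)+\frac\mu4v^2,\qquad f_i=f+bs_iu. \tag{15}$$

On the half-plane $v\ge0$, this is

$$f(u,v)=\kappa M\left(\sqrt{u^2+(M+v)^2}-M-v\right)+\frac\mu4v^2. \tag{16}$$

**Lemma 7 (Smooth funnel).** *The components (15) are convex and $L$-smooth. Their average satisfies (4), is minimized at zero, and has $\sigma_\star=\sigma$. Started at zero, random reshuffling satisfies*

$$\mathbb E[f(\bar x_{K'})-f(0)]\ge c\mu R^2\qquad\text{for every }K'\ge K,$$

*where $\mu$ and $R$ are computed at horizon $K$.*

Fluctuations $|u|\approx B$ exert a force of order $\kappa B^2/M$ on $v$. This force never changes sign. Over time $T$ it produces a displacement of order $R$. Appendix E proves the lemma, completing the lower bound.

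## 6 Relation to prior reshuffling theory

The closest minimax results are Dewasurendra (2026) and Liu (2026b). They allow the Hessian to jump, and their lower bounds descend from the piecewise quadratics of Rajput et al. (2020) and Cha et al. (2023). Those instances violate every modulus that vanishes continuously at zero.

The closest work on Hessian regularity is Li (2026), which improves on Haochen & Sra (2019) and also restricts only the average Hessian. It treats last iterates of $\mu_0$-strongly convex objectives. Its constant-step theorem requires $\eta n\le\mu_0/(32L^2)$, and its extension to all epochs uses decreasing steps and bounded iterates. Its Hölder term corresponds to the branch $R=T\rho B^{1+\nu}$ of (7), with $1/\mu_0$ in place of $T$. Theorem 1 needs no strong convexity, permits steps of order $1/L$, and identifies and matches the later branches.

Several ingredients have precedents. Generating a permutation with independent uniform times is standard. Nonexpansive couplings appear in Nagaraj et al. (2019), and comparison with a path of frozen gradients appears in Mishchenko et al. (2020). Lemma 3(b) adapts the second-moment argument for stable algorithms of Feldman & Vondrák (2018), with co-coercivity supplying a summed stability bound. Lemma 6 adapts the unequal-curvature example of Safran & Shamir (2020) to large steps and all-inner averaging.

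Noise-driven motion toward a wider part of a valley is known from implicit regularization (Blanc et al., 2020). Our construction makes it globally convex and quantitatively sharp under (4). Related benefits of third-order smoothness are known for local SGD (Glasgow et al., 2022).

## 7 Discussion

Two lengths govern the nonlinear error. The fluctuation width $B$ sets the strength of the drift. The drift radius $R$ sets how far the path travels, and hence how much change of curvature it can encounter. An expansion on the scale $B$ captures only the first row of the table. Without strong convexity, the path can eventually leave that scale.

The theorem concerns constant steps and the uniform all-inner average. It does not determine the law in dimension one, or the effect of separate bounds on fourth and higher derivatives.

## Reproducibility Statement

The imported reshuffling results are (8) and the two quadratic lower bounds stated at the start of Section 5. The remaining proofs appear below and use standard convexity and probability inequalities. No claim relies on numerical computation.

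## References

Guy Blanc, Neha Gupta, Gregory Valiant, and Paul Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. In *COLT*, 2020.

Jaeyoung Cha, Jaewook Lee, and Chulhee Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. In *ICML*, 2023.

Pahan Dewasurendra. The missing horizon in random reshuffling. Manuscript, 2026.

Vitaly Feldman and Jan Vondrák. Generalization bounds for uniformly stable algorithms. In *NeurIPS*, 2018.

Margalit Glasgow, Honglin Yuan, and Tengyu Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. In *AISTATS*, 2022.

Jeff Haochen and Suvrit Sra. Random shuffling beats SGD after finite epochs. In *ICML*, 2019.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

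Jiaxiang Li. Centered permutation prefixes for SGD with random reshuffling: Sharp rates, Hölder geometry, and composite proximal extensions. *arXiv:2609.04578*, 2026.

Zijian Liu. Random reshuffling dominates stochastic gradient descent. In *COLT*, 2026a.

Zijian Liu. Random reshuffling for smooth convex optimization: Dominates stochastic gradient descent. *arXiv:2611.07406*, 2026b.

Konstantin Mishchenko, Ahmed Khaled, and Peter Richtárik. Random reshuffling: Simple analysis with vast improvements. In *NeurIPS*, 2020.

Dheeraj Nagaraj, Prateek Jain, and Praneeth Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. In *ICML*, 2019.

Shashank Rajput, Anant Gupta, and Dimitris Papailiopoulos. Closing the convergence gap of SGD without replacement. In *ICML*, 2020.

Itay Safran and Ohad Shamir. How good is SGD with random shuffling? In *COLT*, 2020.

## A Moment bounds

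**Random subsets.** Expanding the fourth power shows that independent centered vectors satisfy

$$\mathbb E\Big\|\sum_i\xi_i\Big\|^4\le3\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^2+\sum_i\mathbb E\|\xi_i\|^4. \tag{17}$$

We use the comparison of Hoeffding (1963). Draw $j$ indices with replacement and complete their set uniformly to a $j$-element set $I$. Then $I$ is uniform, and given $I$ each of its elements has expected multiplicity one. Jensen's inequality and (17) give

$$\mathbb E\Big\|\eta\sum_{i\in I}g_i\Big\|^4\le\eta^4(3j^2+jn)\sigma^4\le\frac{4j}{n}B^4. \tag{18}$$

**Excursions in one epoch.** Let $x_0,\dots,x_n$ be the iterates of one epoch, with $x_0$ fixed. Put $\Lambda=\|x_0\|+B$ and

$$S=2B^2+\max_{0\le j\le n}\Big(-2\eta\sum_{l<j}\langle g_{\pi(l+1)},x_l\rangle\Big).$$

We claim that

$$\max_j\|x_j\|^2+\Gamma^2\le C(\Lambda^2+S),\qquad\|S\|_{L^2}\le CB\Lambda. \tag{19}$$

Co-coercivity gives $\langle h_i(x),x\rangle\ge\|h_i(x)\|^2/L$. Since $\gamma\le1/6$,

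$$\|x-\eta\nabla f_i(x)\|^2+\eta^2\|h_i(x)\|^2\le\|x\|^2-2\eta\langle g_i,x\rangle+2\eta^2\|g_i\|^2.$$

Summing shows that $\|x_j\|^2$ and $Q$ are both at most $\|x_0\|^2+S$. This proves the first claim.

After $l$ updates, let $\bar g_l$ and $\varsigma_l$ be the averages of $g_i$ and $\|g_i\|^2$ over the unused indices. We have $\mathbb E\varsigma_l\le\sigma^2$ and $\varsigma_l\le n\sigma^2/(n-l)$. Together with (18), this gives

$$\eta^2\sum_{l<n}\|\varsigma_l\|_{L^2}\le2B^2,\qquad\eta\sum_{l<n}\|\bar g_l\|_{L^4}\le6B.$$

In the definition of $S$, split $g_{\pi(l+1)}$ into $\bar g_l$ and a martingale difference. Apply Hölder's inequality to the first part and Doob's inequality to the second. Using $\|x_l\|^2\le\|x_0\|^2+S$, we obtain

$$\|S\|_{L^2}\le2B^2+CB\big(\|x_0\|+\|S\|_{L^2}^{1/2}\big).$$

Young's inequality proves the second claim.

**The filtered bridge.** On a block $[k_0,k_1)$, the process $y$ is centered and independent of $\mathcal F_{k_0}$. It satisfies

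$$\mathbb E\|y(s)\|^2\le2B^2,\qquad\mathbb E\|y(s)\|^4\le16B^4,\qquad\mathbb E\|y(s)\|_H^2\le\frac{B^2}{2\lambda}, \tag{20}$$

$$\mathbb E\Big\|\int_{k_0}^{k_1}y\,ds\Big\|^2\le(k_1-k_0)B^2,\qquad\mathbb E\Big\|\int_{k_0}^{k_1}y\,ds\Big\|_H^2\le\frac{B^2}{2\lambda}. \tag{21}$$

Indeed, with $\psi(t)=\mathbf 1_{t\ge0}e^{-\lambda Ht}$,

$$y(s)=-\eta\sum_{k_0\le k<k_1}\sum_i\psi(s-t_{k,i})g_i.$$

The summands are independent. Centering each one leaves the sum unchanged, because $\sum_ig_i=0$.

Diagonalize $H$. In each coordinate, $\psi(s-\cdot)$ oscillates by at most one on the current epoch. Its oscillations on earlier epochs sum to at most one. The squared supremum norms of the centered summands therefore sum to at most $2B^2$. With (17), this proves the first two bounds in (20). The third follows from $\int_0^\infty H\psi(t)^2dt\preceq I/(2\lambda)$.

For (21), replace $\psi$ by its primitive. In each coordinate, the squared oscillation of the primitive on a unit interval is at most the integral of $\psi^2$ over that interval. Sum these bounds, using $\psi^2\preceq I$ for the first inequality and the preceding integral bound for the second.

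## B The one-epoch lemmas

**Proof of Lemma 3.** Co-coercivity implies that a common update $i$ decreases the squared distance between two points $x,x'$ by at least

$$\gamma^{-1}\eta^2\|h_i(x)-h_i(x')\|^2.$$

The paths $x$ and $x^j$ first separate at $t_j$, by a distance $\Gamma_j=\eta\|\nabla f_j(x(t_j-))\|$. Let $x^{ij}$ omit both updates $i$ and $j$. Telescoping gives

$$\|x(s)-x^j(s)\|\le\Gamma_j,\qquad\eta^2\sum_{i\ne j}\|h_i(x^i(t_i))-h_i(x^{ij}(t_i))\|^2\le\gamma\Gamma_j^2. \tag{22}$$

This proves the first part of (a). Convexity and smoothness at $x^i$ give

$$f_i(x')-f_i(x)\ge\langle\nabla f_i(x^i),x'-x\rangle-\tfrac L2\|x-x^i\|^2.$$

Averaging over $i$ proves (11).

For (b), let $\mathbb E_i$ integrate only over $t_i$, and set

$$Z_i=(I-\mathbb E_i)\big[\eta W(t_i)h_i(x^i(t_i))\big].$$

Then $\int W\,dZ=\sum_iZ_i$, each $\mathbb E_iZ_i$ vanishes, and $\sum_i\mathbb E\|Z_i\|^2\le\mathbb EQ$. Define $Z_i^j$ in the same way with $x^{ij}$ in place of $x^i$. It does not depend on $t_j$, and $\mathbb E_iZ_i^j=0$. Consequently, for $i\ne j$,

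$$\mathbb E\langle Z_i,Z_j\rangle=\mathbb E\langle Z_i-Z_i^j,\ Z_j-Z_j^i\rangle.$$

The sum of these cross terms is at most $\sum_{i\ne j}\mathbb E\|Z_i-Z_i^j\|^2$. Since $I-\mathbb E_i$ is an $L^2$ contraction, (22) bounds this by $\gamma\mathbb E\Gamma^2$.

For (c), use independence of $x^i$ and $t_i$, part (a), and the standard bound $n^{-1}\sum_i\|h_i(x)\|^2\le2Lf(x)$:

$$\mathbb EQ=\eta^2\sum_i\int_0^1\mathbb E\|h_i(x^i(s))\|^2ds\le4\gamma\lambda\int_0^1\mathbb Ef(x(s))\,ds+2\gamma^2\mathbb E\Gamma^2. \tag{23}$$

Substitute $\Gamma^2\le2B^2+2Q$ and absorb $4\gamma^2\mathbb EQ$. ∎

**Proof of Lemma 4.** Put $\Lambda=\|x(0)\|+B$. Let $y^i$ omit jump $i$, and let $z^i=x^i-y^i$. Integrating over $t_i$ gives

$$\mathbb E\int_0^t\langle z(s-),dZ\rangle=\eta\sum_i\int_0^t\mathbb E\langle z^i(s)-z(s),h_i(x^i(s))\rangle\,ds.$$

We have $\sum_i\|z^i-z\|^2\le(\Gamma+B)^2$. Cauchy–Schwarz and the equality in (23) yield $\mathcal N(t)\le C(\mathbb EQ+B^2)$. This proves the lemma if $\lambda\omega(\Lambda)\ge1$.

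Assume now that $\lambda\omega(\Lambda)<1$. Use the norm $|u|^2=\|u\|^2+\lambda\|u\|_H^2$ and its dual $|\cdot|_*$. Put $q=p-Hx$, and let a tilde denote subtraction of the mean. Then

$$d\tilde z=-\lambda(H\tilde z+\tilde q)\,ds-dZ,\qquad\tilde z(0)=0.$$

Deterministic integrands have mean zero against $dZ$. The chain rule therefore gives

$$\begin{aligned}\mathcal N(t)&=\mathbb E\|\tilde z(t)\|^2+2\lambda\int_0^t\mathbb E\langle H\tilde z+\tilde q,\tilde z\rangle\,ds\\&\le\mathbb E\|\tilde z(t)\|^2+\int_0^1\mathbb E\big[3|\tilde z|^2+\lambda^2|\tilde q|_*^2\big]ds.\end{aligned}$$

Write $\tilde z=w+u$, where $w(s)=-\int_0^se^{-\lambda H(s-r)}dZ(r)$. Lemma 3(b) gives $\mathbb E\|w(s)\|^2\le V$. Apply it again with the $L^2(0,1)$-valued maps

$$W(r)\xi=\big(s\mapsto\mathbf 1_{s\ge r}(2\lambda H)^{1/2}e^{-\lambda H(s-r)}\xi\big)$$

to obtain $2\lambda\int_0^1\mathbb E\|w\|_H^2ds\le V$. The other part satisfies $u(0)=0$ and $\dot u=-\lambda(Hu+\tilde q)$, so

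$$\frac d{ds}\|u\|^2+\lambda\|u\|_H^2\le\|u\|^2+\lambda^2|\tilde q|_*^2.$$

Gronwall's inequality now gives

$$\mathcal N(t)\le CV+C\lambda^2\int_0^1\mathbb E|\tilde q|_*^2\,ds. \tag{24}$$

Split $q=\zeta+(\nabla f(x)-Hx)$, where $\zeta=p-\nabla f(x)$. By (11) and (4), every vector $\xi$ satisfies

$$2\lambda\langle\zeta,\xi\rangle\le\gamma\Gamma^2+\lambda\|\xi\|_H^2+\lambda\omega(\|x\|+\|\xi\|)\|\xi\|^2.$$

Maximizing over $|\xi|=\sqrt\gamma\,\Gamma$ gives

$$\lambda|\zeta|_*\le\sqrt\gamma\,\Gamma\big(1+\lambda\omega(\|x\|+\Gamma)\big).$$

This also holds when $\Gamma=0$, since then $\zeta=0$.

Apply the Efron–Stein inequality to $\nabla f(x)-Hx$, comparing it with $\nabla f(x^i)-Hx^i$, which does not depend on $t_i$. By Lemma 3(a), its variance is at most $\mathbb E[\omega(\|x\|+\Gamma)^2\Gamma^2]$. Hence

$$\lambda^2\mathbb E|\tilde q|_*^2\le C\gamma\mathbb E\Gamma^2+C\lambda^2\mathbb E[\omega(\|x\|+\Gamma)^2\Gamma^2].$$

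Equations (3) and (19) imply

$$\omega(\|x\|+\Gamma)^2\Gamma^2\le C\omega(\Lambda)^2(1+S/\Lambda^2)\Gamma^2\le C\omega(\Lambda)^2(\Gamma^2+S^2/\Lambda^2).$$

For the last step, either $S\le\Lambda^2$, or (19) gives $\Gamma^2\le CS$. The expectation is at most $C\omega(\Lambda)^2(B^2+\mathbb EQ)$. Insert this into (24) and use $\lambda\omega(\Lambda)<1$. ∎

## C Complete upper-bound proof

**Two convexity inequalities.** Bound the second difference $f(z+y)+f(z-y)-2f(z)$ by (4), and use $f(z-y)\ge0$. This gives

$$f(z+y)\le2f(z)+\|y\|_H^2+\omega(\|z\|+\|y\|)\|y\|^2. \tag{25}$$

Let $\mathcal D(z,m)=f(z)-f(m)-\langle\nabla f(m),z-m\rangle$. We also have

$$\mathcal D(z+y,m+y)\ge\tfrac12\mathcal D(z,m)-\omega(\|y\|)\|y\|\|z-m\|. \tag{26}$$

To prove it, put $v=z-m$ and

$$\phi(y)=\mathcal D(z+y,m+y)=\int_0^1\langle\nabla f(m+y+tv)-\nabla f(m+y),v\rangle\,dt.$$

A second difference of $\nabla f$ with increment $y$ has norm at most $\omega(\|y\|)\|y\|$. Thus

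$$\phi(2y)-2\phi(y)+\phi(0)\le2\omega(\|y\|)\|y\|\|v\|.$$

Since $\phi(2y)\ge0$, this proves (26).

**Proof of Proposition 5.** Write

$$U(s)=\mathbb E\|z(s)\|^2,\qquad U^*=\sup_{s<K}U(s),\qquad F=\lambda\int_0^K\mathbb Ef(z)\,ds.$$

These quantities are finite because the paths are bounded. We repeatedly use $\omega(t)\le a(1+t/M)$, $\lambda a\le1$, and $B,R\le M$.

*Step 1: the remainder.* Apply Lemmas 3 and 4 conditionally on $\mathcal F_k$. On any initial part of epoch $k$, the expected sum of $\mathcal N$ and $2\lambda\int\varepsilon\,ds$ is at most

$$C\gamma\Big(B^2+\lambda\int_k^{k+1}\mathbb Ef(x)\,ds\Big)+C\lambda^2a^2B^2\big(1+U(k)/M^2\big).$$

By (25), (20), and (14),

$$\lambda\mathbb Ef(x)\le2\lambda\mathbb Ef(z)+CB^2+CR\sqrt{U^*}/K.$$

The contribution of epoch $k$ is therefore at most

$$e_k=C\gamma\Big(B^2+\lambda\int_k^{k+1}\mathbb Ef(z)\,ds+\frac{U^*}K\Big)+\frac CK\big(R^2+U(k)\big).$$

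*Step 2: the drift.* On the block starting at $k_0$, set

$$m(s)=\mathbb E[z(s)\mid\mathcal F_{k_0}],\qquad v=z-m,\qquad\Omega=\omega(\|m\|+\|y\|)\|y\|.$$

Since $y$ is independent of $m$, equations (20) and (14) give

$$J\lambda^2\mathbb E\Omega^2\le CJ\lambda^2a^2B^2(1+U/M^2)\le C(R^2+U)/K. \tag{27}$$

Put $\Delta=f(z+y)-f(m+y)-\langle Hy,v\rangle$. We have $\|\nabla f(m+y)-\nabla f(m)-Hy\|\le\Omega$. Hence (26) gives

$$\Delta\ge\tfrac12\mathcal D(z,m)+\langle\nabla f(m),v\rangle-2\Omega\|v\|.$$

The linear term has mean zero, and $\mathbb E\mathcal D(z,m)=\mathbb Ef(z)-\mathbb Ef(m)\ge0$. Using (11) at $x'=m+y$, we obtain

$$\mathbb E\langle p-Hy,v\rangle\ge\mathbb E\Delta-\mathbb E\varepsilon\ge-2\mathbb E[\Omega\|v\|]-\mathbb E\varepsilon. \tag{28}$$

Using (11) at $x'=y$ gives instead

$$\mathbb E\langle p-Hy,z\rangle\ge\mathbb E\Delta+\mathbb Ef(m)+\mathbb E\Phi(m)-\mathbb E\varepsilon,$$

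where $\Phi(\xi)=\mathbb E[f(\xi+y)-f(y)]-f(\xi)$ for deterministic $\xi$.

If $R>B$, compare the second-order Taylor remainders at $\xi$ and at zero. Since $y$ is centered,

$$|\Phi(\xi)|\le\omega(\|\xi\|)B^2\le(R^2+R\|\xi\|)/T.$$

If $R\le B$, use $\Phi(0)=0$ and

$$\|\nabla\Phi(\xi)\|\le\mathbb E[\omega(\|y\|)\|y\|]\le CaB=CR/T.$$

In both cases, $|\Phi(\xi)|\le C(R^2+\|\xi\|^2)/T$. Thus

$$\mathbb E\langle p-Hy,z\rangle\ge\tfrac12\mathbb Ef(z)-2\mathbb E[\Omega\|v\|]-C(R^2+U)/T-\mathbb E\varepsilon. \tag{29}$$

*Step 3: one block.* Define

$$A(s)=\sum_{k_0\le k<s}e_k+\frac1K\int_{k_0}^s(R^2+U)\,dt,\qquad\Sigma(s)=\sup_{k_0\le t\le s}\mathbb E\|v(t)\|^2.$$

The block has length at most $J$. Young's inequality and (27) give

$$4\lambda\int_{k_0}^s\mathbb E[\Omega\|v\|]\,dt\le\tfrac12\Sigma(s)+CA(s).$$

Sum (13) over the epochs of the block. Since $\dot m=-\lambda\mathbb E[p-Hy\mid\mathcal F_{k_0}]$, subtracting the identity for $\mathbb E\|m\|^2$ gives the same identity for $v$, with the same remainder and $v(k_0)=0$. By (28), $\Sigma(s)\le\Sigma(s)/2+CA(s)$. Hence $\Sigma(s)\le CA(s)$, and (29) yields

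$$U(s)+\lambda\int_{k_0}^s\mathbb Ef(z)\,dt\le U(k_0)+CA(s).$$

At a reset, $z$ is replaced by $z+y$. This increases $U$ by $2\mathbb E\langle v,y\rangle+\mathbb E\|y\|^2\le\Sigma+4B^2$, evaluated at the end of the block.

*Step 4: all blocks.* Sum these inequalities and use $N_{\rm res}B^2\le2R^2$. For $s<K$,

$$U(s)+\lambda\int_0^s\mathbb Ef(z)\,dt\le E_0+\frac CK\Big(\int_0^sU\,dt+\sum_{0\le k<s}U(k)\Big),$$

where $E_0=D^2+CR^2+C\gamma(KB^2+F+U^*)$. Apply Gronwall's inequality for the sum of Lebesgue and counting measure, which has mass $2K$ on $[0,K)$. It gives $U^*+F\le CE_0$. None of these constants depends on $c_0$. For small enough $c_0$, we can absorb $C\gamma(F+U^*)$. ∎

**The discrete average for $\theta>1/2$.** Let $\Pi$ denote all the permutations. Let $\chi(s)$ indicate that the last update of the current epoch has not yet occurred. Define

$$\mathcal A\xi=\frac{n+1}{nK}\,\mathbb E\Big[\int_0^K\chi(s)\xi(s)\,ds\Bigm|\Pi\Big].$$

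Given $\Pi$, each of the $n+1$ spacings in an epoch has mean $1/(n+1)$. Thus $\mathcal A1=1$ and $\mathcal Ax=\bar x_K$. Put $\bar z=\mathcal Az$ and $\bar y=\mathcal Ay$. Jensen's inequality gives

$$\mathbb Ef(\bar z)\le2F/T,\qquad\mathbb E\|\bar z\|^2\le2U^*,\qquad\mathbb E\|\bar y\|^4\le CB^4.$$

For $P=I$ or $P=H$, write $\chi=1-(1-\chi)$ and apply Cauchy–Schwarz:

$$\mathbb E\|\bar y\|_P^2\le\frac C{K^2}\left(\mathbb E\Big\|\int_0^Ky\,ds\Big\|_P^2+\frac K{n+1}\int_0^K\mathbb E\|y\|_P^2\,ds\right).$$

The block integrals are independent and centered. Equations (20), (21), and (14), together with $H\preceq LI$, imply

$$\mathbb E\|\bar y\|^2\le CB^2\Big(\frac1K+\frac1n\Big),\qquad\mathbb E\|\bar y\|_H^2\le C\Big(\frac{B^2+R^2}{KT}+\frac{LB^2}n\Big).$$

Apply (25) to $\bar x_K=\bar z+\bar y$. The expectation of its last term is at most

$$a\,\mathbb E\|\bar y\|^2+\frac{CR}T\big(\|\bar z\|_{L^2}+\|\bar y\|_{L^2}\big).$$

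The first summand is at most $\mathbb E\|\bar y\|^2/T$ if $R\le B$, and at most $CR^2/T$ otherwise. Proposition 5 now gives

$$\mathbb Ef(\bar x_K)\le\frac CT\Big(D^2+R^2+\frac{B^2}K+\frac{B^2}n\Big)+C\eta^2L\sigma^2.$$

For $\theta>1/2$, we have $1/T\le2\mu$ and $B^2/(nT)\le2\eta^2L\sigma^2$. This proves the upper bound in this range.

**The range $\theta\le1/2$.** Here $\mu=\ell=L$, $M=B$, and $R=T\omega(B)B$. Nonexpansiveness and $f(x)\le L\|x\|^2/2$ reduce the claim to

$$\|\bar x_K\|_{L^2}\le C\big(B/\sqrt K+\theta B/\sqrt n+R\big) \tag{30}$$

for the path started at zero.

Use the reset bridge $Y_{k,j}=-\eta\sum_{l\le j}g_{\pi_k(l)}$ of Dewasurendra (2026). By (18), $\|Y_{k,j}\|_{L^4}\le\sqrt2B$. Each update changes $x-Y$ by at most $\eta L\|x\|$. Summing and using $\theta\le1/2$ gives

$$\|x_{k,j}\|_{L^4}\le3B,\qquad\|x_{k,j}-Y_{k,j}-x_{k,0}\|_{L^2}\le3B/K\qquad(0\le j\le n).$$

In particular, $\mathbb E\Gamma^2\le CB^2$. The number of updates before a fixed time is independent of the permutations, so the displayed bounds also hold in clock time.

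Put $X=\max_k\|x(k)\|_{L^2}$. The bridge is conditionally centered, and $\|p-Hx\|\le L\Gamma/\sqrt n+\omega(\|x\|)\|x\|$. For $s\in[k,k+1)$, it follows that

$$\big\|\mathbb E[x(s)\mid\mathcal F_k]\big\|_{L^2}\le X+3B/K,\qquad\|p-Hx\|_{L^2}\le C\big(LB/\sqrt n+\omega(B)B\big).$$

By (10), the conditional mean of $x(k+1)-x(k)$ is $-\lambda\int_k^{k+1}\mathbb E[p\mid\mathcal F_k]\,ds$. The centered increments are orthogonal and have $L^2$ norm at most $3B/K$. Therefore

$$X\le3B/\sqrt K+\theta(X+3B/K)+C\theta B/\sqrt n+CR.$$

Absorb $\theta X$. The epoch averages of $Y$ are independent and centered, so $\|\bar x_K\|_{L^2}\le\sqrt2B/\sqrt K+X+3B/K$. This proves (30).

## D The quadratic floor

We prove Lemma 6. Set

$$n_1=\min\{\lfloor n/2\rfloor,\lfloor1/(2\gamma)\rfloor\},\qquad\beta=n_1\gamma,\qquad b_1=\sigma\sqrt{(n-n_1)/n_1}.$$

Then $\frac14\min\{\lambda L,1\}\le\beta\le\frac12$. Take $n_1$ components equal to $Lx^2/2-b_1x$. Let the others equal $n_1b_1x/(n-n_1)$. This gives $f(x)=n_1Lx^2/(2n)$ and $\sigma_\star=\sigma$.

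Start at zero and use the clocks. An additive displacement is multiplied by $1-\gamma$ at each later curved update. After elapsed time $t$ within the epoch, its expected multiplier is $(1-\gamma t)^{n_1-1}$ if it came from a curved component. Otherwise it is $(1-\gamma t)^{n_1}$. With $X_k=\mathbb Ex(k)$, we get

$$\mathbb Ex(k+s)=(1-\gamma s)^{n_1}X_k+\eta b_1\beta\int_0^st(1-\gamma t)^{n_1-1}dt,\qquad0\le s\le1.$$

All the powers lie in $[1-\beta,1]$. Hence $X_{k+1}\ge(1-\beta)X_k+\eta b_1\beta/4$, and

$$X_k\ge\frac{\eta b_1}8\min\{\beta k,1\}.$$

The expected spacings give

$$\sum_{j<n}\mathbb Ex_{k,j}=(n+1)\int_0^1\mathbb Ex(k+s)\,ds-X_{k+1}\ge\frac n2X_k+\frac{n-5}{12}\eta b_1\beta.$$

Since $n\ge8$, averaging over epochs yields

$$\mathbb E\bar x_K\ge c\eta b_1\min\{\beta K,1\}\ge c\eta b_1\min\{\theta,1\}.$$

Jensen's inequality and $n_1b_1^2/n\ge\sigma^2/2$ finish the proof. ∎

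## E The funnel lemma

**Admissibility.** To construct $\Xi$, mollify $t\mapsto\max\{t,1/4\}$ with a symmetric kernel supported in $[-1/8,1/8]$, and compose with the Euclidean norm. The result is convex and smooth, with bounded second and third derivatives. Choose $C_\Xi$ such that

$$\|\nabla^2\Xi\|\le C_\Xi,\qquad\|\nabla^2\Xi(x)-\nabla^2\Xi(x')\|\le C_\Xi\min\{1,\|x-x'\|\}.$$

Take $c_1=\min\{1/100,1/(2C_\Xi)\}$. The Hessian of (15) is positive semidefinite and has norm at most $C_\Xi\kappa+\mu/2\le L$. Over a distance $t$, it changes by at most

$$C_\Xi\kappa\min\{1,t/M\}\le\omega(t),$$

by (3). Formula (16) holds near zero and shows that $\nabla f(0)=0$ and $f(0)=0$. The choice of $b$ gives $\sigma_\star=\sigma$.

**Dynamics.** Number all updates consecutively, and put $r_t=\sqrt{u_t^2+(M+v_t)^2}$. While $v_t\ge0$,

$$u_{t+1}=\Big(1-\frac{\eta\kappa M}{r_t}\Big)u_t-\eta bs_{i_t},\qquad v_{t+1}=\Big(1-\frac{\eta\mu}2\Big)v_t+\frac{\eta\kappa Mu_t^2}{r_t(r_t+M+v_t)}. \tag{31}$$

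By induction, $v_t\ge0$ and $r_t\ge M$ for all $t$.

**Transverse fluctuations.** Condition on the start of any epoch. Denote its transverse iterates by $u_0,\dots,u_n$, and put

$$A=\max\{|u_0|,B\},\qquad Y_j=-\eta b\sum_{l\le j}s_{\pi(l)}.$$

Equation (31) gives $|u_j-u_0-Y_j|\le\eta\kappa\sum_{l<j}|u_l|$. Since $\eta\kappa n\le c_1$, equation (18) implies $\max_j\|u_j\|_{L^4}\le3A$. For $n/4\le j\le n/2$,

$$\mathbb EY_j=0,\qquad\mathbb EY_j^2=\frac{j(n-j)}{n(n-1)}B^2\ge\frac3{16}B^2.$$

Thus $\|u_j\|_{L^2}\ge(\sqrt3/4-3c_1)A\ge A/3$. Apply the Paley–Zygmund inequality to $u_j^2$ and remove the conditioning. For every epoch $k$,

$$\mathbb E\min\{u_{nk+j}^2,B^2\}\ge cB^2,\qquad n/4\le j\le n/2. \tag{32}$$

**Accumulated drift.** Let $I_t$ be the set of integers $s$ with $\max\{0,t-nK\}\le s<t$. We claim that, pathwise,

$$v_t\ge\frac{\eta\kappa}{20M}\sum_{s\in I_t}\min\{u_s^2,B^2\}. \tag{33}$$

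The damping factor over this window is at least $(1-\eta\mu/2)^{nK}\ge1/2$. If $v_s\ge M$ for some $s\in I_t$, then $v_t\ge M/2$. This suffices, since the right side of (33) is at most $c_1R/20$.

Otherwise, every forcing term in the window is at least

$$\frac{\eta\kappa Mu_s^2}{2(u_s^2+4M^2)}\ge\frac{\eta\kappa}{10M}\min\{u_s^2,B^2\}.$$

Summing with the damping factor proves (33).

Now average over $0\le t<nK'$, where $K'\ge K$. An index $s=nk+j$ covered by (32) belongs to

$$\min\{nK,\ nK'-1-s\}\ge\frac38\,nK\,\frac{K'-k}{K'}$$

of the windows. Each epoch has at least $n/8$ such indices. Equations (32) and (33) yield

$$\mathbb E\bar v_{K'}\ge c\,T\kappa B^2/M=c\,c_1R.$$

Finally, (16) gives $f(\bar x_{K'})\ge\mu\bar v_{K'}^2/4$. Jensen's inequality proves Lemma 7. ∎

## F Optimizing the step

We prove Corollary 2. For $\theta\le1$, the right side of (5) is at least $LD^2$, and it tends to $LD^2$ as $\eta\downarrow0$. For $\theta\ge1$, equation (7) with $\nu=1$ shows that it equals

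$$\Psi(\eta)=\frac{D^2}{\eta nK}+\frac{\eta\sigma^2}{K^2}+\eta^2L\sigma^2+\min\{\eta\sigma^2,\ \eta^2nL\sigma^2,\ \rho^2\eta^5n^3K\sigma^4\}.$$

We also have $\Psi\ge LD^2$ when $\theta\le1$. The optimal risk therefore has order $\min\{LD^2,\inf\Psi\}$. The cases $D=0$ and $\sigma=0$ are immediate, so assume both are positive.

Fix one of the three terms in the inner minimum. Let $\eta_*$ be the smallest of $1/(6L)$ and the steps at which one of the increasing terms equals $D^2/(\eta nK)$. The resulting sum is at most $4D^2/(\eta_*nK)$ at $\eta_*$. By monotonicity, it is at least $D^2/(\eta_*nK)$ at every admissible step.

The step constraint contributes $6LD^2/(nK)$. In their order of appearance, the five balancing values are

$$\frac{\sigma D}{\sqrt nK^{3/2}},\quad\Big(\frac{L\sigma^2D^4}{n^2K^2}\Big)^{1/3},\quad\frac{\sigma D}{\sqrt{nK}},\quad\Big(\frac{L\sigma^2D^4}{nK^2}\Big)^{1/3},\quad\Big(\frac{\rho\sigma^2D^5}{nK^2}\Big)^{1/3}.$$

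Minimizing over the last three choices gives $\inf\Psi\asymp\mathcal E$. ∎
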